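# A Short Proof of the Hybrid Regret Bound for Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Zhou and Ji (2026) consider adversarial Markov Decision Processes (MDPs) with unknown transitions, in which the learner sees both its own trajectory and one from a fixed behavior policy. They prove that a coverage-dependent regret bound and a worst-case bound can hold at once. We give a short, self-contained proof of this theorem, with smaller polynomial factors. The algorithm applies one closed-form policy update to each kind of feedback. The analysis needs only elementary inequalities.

## 1. Introduction

A reinforcement learning (RL) agent often has two sources of data. Its own trajectories let it explore, and hence compete with every policy. Trajectories of a fixed behavior policy require no exploration, but say little about the policies that they cover poorly. Hybrid RL asks for the benefits of both.

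Cheng et al. (2026) obtain both under adversarial losses and unknown transitions. Consider $T$ episodes, horizon $H$, $S$ states and $A$ actions. Their main result (Theorem 6) states that some algorithm has expected regret

$$
\widetilde O\Big(\sqrt T\cdot\min\big\{H^3S^2A,\ H\sqrt{SA\,\mathcal C}+\mathcal C+H^{3/2}\sqrt{S\,\mathcal C}\big\}\Big)\tag{1}
$$

against every comparator, where $\mathcal C$ is the comparator's coverage ratio.

Their proof, the only one we know of, has three components. The first is mirror descent over occupancy measures, restarted in epochs and run in $\Theta(\log(HT))$ copies. The second is a log-barrier algorithm with upper occupancy bounds, whose analysis is imported from Dann et al. (2023). The third is CORRAL, whose analysis is imported from Agarwal et al. (2017).

This paper proves (1) without any of these components.

- **Off-policy feedback.** A single run of a closed-form policy update gives the coverage-dependent bound. Its analysis lets the transition estimate change in every episode, so there are no restarts.
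- **Hybrid feedback.** The same update replaces both CORRAL and the on-policy algorithm. We add to the MDP one action that means "follow the off-policy learner", give it almost all the initial weight, and charge a fixed toll for not taking it.

Table 1 compares the guarantees. Every lemma that we use is proved here.

| Feedback | Cheng et al. (2026) | This paper |
|---|---|---|
| Off-policy, any $\eta>0$ | $\frac{H^2SA}{\eta}+\eta\mathcal CT+\mathcal C\sqrt T+H^{3/2}\sqrt{S\mathcal CT}$ | $\frac{H^2}{\eta}+\eta\mathcal CT+H^{3/2}\sqrt{S\mathcal CT}$ |
| Hybrid | Eq. (1) | $\sqrt T\min\{H^2S^{3/2}A,\ \mathcal C+H^{3/2}\sqrt{S\mathcal C}\}$ |

*Table 1. Expected regret with unknown transitions, up to constants and logarithms.*

## 2. Related Work

**On-Policy RL.** Jin et al. (2020) obtained the first $\sqrt T$ regret with adversarial losses, bandit feedback and unknown transitions. Li & Tsuchiya (2026b) and Zhang (2026) recently attained the minimax rate.

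Our policy update is not new. It goes back to Rawlik et al. (2012) and Azar et al. (2012), is a form of mirror descent (Neu et al., 2017), and was applied to adversarial MDPs by Moreno et al. (2025). The closest analysis is that of Li & Tsuchiya (2026a): Lemma 1 below is their telescoping and Jensen argument, adapted to signed payoffs and substochastic transitions. Planning with a lower estimate of the transitions is due to Jin et al. (2023). Levy et al. (2026) discount observed losses along the trajectory, as we do, inside a different estimator.

**Off-Policy RL.** Gabbianelli et al. (2023) introduced adversarial off-policy learning for bandits, and Bacchiocchi et al. (2024) treated known transitions. From Cheng et al. (2026) we take the observation that a lower transition estimate is pessimistic once losses are turned into rewards. The transform $\log(1+\eta\widehat r)$ underlies the analysis of implicit exploration (Neu, 2015) and is the logarithmic smoothing of Sakhi et al. (2024).

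**Hybrid RL.** Where Cheng et al. (2026) use model selection, we use an unbalanced prior. This is a known way to get small regret against one favored expert (Even-Dar et al., 2008; Sani et al., 2014). Lattimore (2015) applied it to bandits, and our toll resembles the index shift in his unbalanced MOSS algorithm.

## 3. Multi-Armed Bandits

The bandit case shows why corralling can be avoided. This section is an illustration, following Lattimore (2015), and is not used in the proofs.

Suppose that $A\le T$ and that an off-policy learner recommends a distribution $\mu_t$ in round $t$. Add an arm $0$ meaning "play $\mu_t$", and run EXP3 on the $A+1$ arms with learning rate $\lambda$ and prior $p$. The usual analysis bounds the regret against arm $i$ by

$$
\frac{\log(1/p(i))}{\lambda}+\frac{\lambda(A+1)T}{2}.
$$

Take $\lambda=1/(A\sqrt T)$ and $p(0)=T/(T+1)$, and spread the remaining weight evenly. The regret is at most $2\sqrt T$ against the off-policy learner, so that learner's guarantee is inherited. Against every other arm it is $\widetilde O(A\sqrt T)$.

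## 4. Markov Decision Process

### 4.1. Preliminaries

**Model.** We tag each state with its step. The states then form $H$ disjoint layers of size at most $S$, and the first layer is $\{s_{\rm init}\}$. A *pair* is $x=(s,a)$. A *triple* is $(x,s')$ with $s'$ in the layer after $s$. There are at most $HSA$ pairs and $HS^2A$ triples. The transitions $P(s'\mid x)$ and the losses $\ell_t(x)\in[0,1]$ are fixed in advance and unknown.

**Feedback.** In episode $t$ the learner executes a policy $\pi_t$ and sees the resulting trajectory with its losses. It also sees a fresh trajectory of the behavior policy $\pi^{\rm B}$, with its losses under $\ell_t$. It need not know $\pi^{\rm B}$.

**Sub-transitions.** A *sub-transition* $K$ gives the triples weights $K(s'\mid x)\ge0$ with $\sum_{s'}K(s'\mid x)\le1$. With the remaining probability, the episode ends. For a function $U$ on states, let $(KU)(x)=\sum_{s'}K(s'\mid x)U(s')$, which is zero in the last layer.

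Under a policy $\pi$ and a sub-transition $K$, let $q^{\pi,K}(x)$ be the probability of visiting $x$. Let $V^{\pi,K}(s;f)$ be the expected sum of $f$ over the pairs visited from $s$ onward. At the start state it equals $\langle q^{\pi,K},f\rangle$. Both quantities are sums over paths, so they are nondecreasing in the entries of $K$ when $f\ge0$. Operations on functions are entrywise.

**Regret and coverage.** Write $q^\pi=q^{\pi,P}$, and let $q^{\rm B}$ and $q^{\rm C}$ be the occupancies of $\pi^{\rm B}$ and of the comparator $\pi^{\rm C}$. Define

$$
R(\pi^{\rm C})=\sum_{t=1}^T\langle q^{\pi_t}-q^{\rm C},\ell_t\rangle,
\qquad
\mathcal C=\sum_{x:\,q^{\rm C}(x)>0}\frac{q^{\rm C}(x)}{q^{\rm B}(x)}.
$$

Each $q^\pi$ has total mass $H$, so $\mathcal C\in[H,\infty]$. Throughout, $L=\log(4HS^2AT^3)$, and $\mathbb E_t$ conditions on everything before episode $t$.

### 4.2. Two Building Blocks

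Both lemmas in this subsection are proved in Appendix C.

**Policy Update.** Consider any layered MDP with $D$ layers, start state $s_0$ and true sub-transition $P$. Given a policy $\pi$, a sub-transition $K$ and a payoff $g$ on pairs, compute from the last layer to the first

$$
Q=g+KU,\qquad U(s)=D\log\sum_a\pi(a\mid s)\,e^{Q(s,a)/D}.
$$

Let $\mathrm{Update}(\pi,K,g)$ be the policy $\pi(a\mid s)\,e^{(Q(s,a)-U(s))/D}$.

**Lemma 1.**

(a) *If $g\le0$, then $U\le0$. For every $g$ and $s$, we have $U(s)\le V^{\pi,K}(s;e^g-1)$.*

(b) *Let $\nu_1$ be a positive policy, and let $\nu_{t+1}=\mathrm{Update}(\nu_t,K_t,g_t)$ with values $U_t$. For every $n$ and every occupancy $q=q^{\pi,P}$,*

$$
\sum_{t=1}^n\Big(\big\langle q,\ g_t-(P-K_t)U_t\big\rangle-U_t(s_0)\Big)\le D\,\big\langle q,\log(1/\nu_1)\big\rangle .
$$

**Transition Estimate.** We keep separate counts for two streams of data: the behavior trajectories, and the learner's trajectories in the episodes where it explores (Section 4.4). Fix either stream. For a pair or triple $z$, let $N_t(z)$ be the number of visits before episode $t$, and set

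$$
N_t^+=\big(\sqrt{N_t}+\sqrt L\big)^2,\qquad
N_t^-=\max\big\{\sqrt{N_t}-\sqrt L,\,0\big\}^2,\qquad
\rho_t=\sqrt{L/N_t^+},
$$

$$
\widetilde P_t(s'\mid x)=\frac{N_t^-(x,s')}{N_t^+(x)},\qquad
\beta_t(x,s')=\max\{1-8\rho_t(x,s'),\,0\}.
$$

Since $N_t^-\le N_t\le N_t^+$, the estimate $\widetilde P_t$ is always a sub-transition.

For the analysis, let $\Lambda_t(z)=\sum_{j<t}\mathbb E_j[N_{j+1}(z)-N_j(z)]$ be the sum of the conditional visit probabilities. Then $\Lambda_t(x,s')=\Lambda_t(x)P(s'\mid x)$. Let $\tau$ be the largest $t\le T$ such that $N_j^-\le\Lambda_j\le N_j^+$ for all $j\le t$.

**Lemma 2.** *We have $\Pr[\tau<T]\le1/T$. For all $t\le\tau$,*

$$
1-4\rho_t\le\Lambda_t/N_t^+\le1
\qquad\text{and}\qquad
\beta_tP\le\widetilde P_t\le P.
$$

*Remark 1.* The event $\{t\le\tau\}$ is determined before episode $t$. In the expectation of a sum over $t\le\tau$, we may therefore replace each summand by its $\mathbb E_t$. The episodes after $\tau$ add at most $HT\cdot\Pr[\tau<T]\le H$ to any expected regret.

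### 4.3. Off-Policy Feedback

The off-policy learner underestimates both the rewards $1-\ell_t$ and the transitions.

> **Algorithm 1** (learning rate $\eta>0$; counts from the behavior stream)
>
> Start with the uniform policy $\mu_1$. In episode $t$:
>
> 1. Recommend $\mu_t$ and observe the behavior trajectory.
> 2. Set $\widehat r_t(x)=(1-\ell_t(x))\,(t-1)/N_t^+(x)$ for the pairs on that trajectory, and $\widehat r_t(x)=0$ elsewhere.
> 3. Set $\mu_{t+1}=\mathrm{Update}\big(\mu_t,\widetilde P_t,\log(1+\eta\widehat r_t)\big)$, with $D=H$.

The logarithm cancels the exponential in Lemma 1(a). As a result, the coverage of $\mu_t$ never enters the analysis.

**Theorem 1.** *For every comparator $\pi^{\rm C}$, Algorithm 1 satisfies*

$$
\mathbb E\sum_{t=1}^T\langle q^{\mu_t}-q^{\rm C},\ell_t\rangle
\le\frac{H^2\log A}{\eta}+\frac{\eta\,\mathcal CT}{2}+35H^{3/2}\sqrt{S\,\mathcal C\,TL}.
$$

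### 4.4. Hybrid Feedback

#### 4.4.1. Challenge and Insights

Unknown transitions raise two obstacles to the argument of Section 3.

First, importance weighting needs the probability of visiting a pair. The estimate $\widetilde P_t$ gives only a lower bound, and dividing by it would overestimate losses. We therefore multiply each observed loss by the factors $\beta_t$ of the preceding transitions. In expectation this replaces $P$ by $\beta_tP\le\widetilde P_t$, which makes the division safe.

Second, this discount hides some loss, and the total may be too large to concede to the off-policy learner. However, loss is hidden only when the learner explores. A toll of $\varepsilon$ per exploring episode pays for all but $\widetilde O(H^4S^2A/\varepsilon)$ of it.

#### 4.4.2. Design and Main Results

Form an *augmented MDP* with $D=H+1$ layers by adding a start state $s_0$ with two actions. The action $\mathsf f$ (follow) ends the episode, and the action $\mathsf e$ (explore) leads to $s_{\rm init}$. We also write $\mathsf f$ and $\mathsf e$ for the corresponding pairs. Extend $P$, $\widetilde P_t$ and $\beta_tP$ by these known moves.

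> **Algorithm 2** (toll $\varepsilon\in(0,H]$; counts from the exploring episodes)
>
> Let $\lambda=H^2/(\varepsilon T)$. Let $\nu_1(\mathsf e\mid s_0)=1/(T+1)$, with $\nu_1$ uniform at all other states. In episode $t$:
>
> 1. Obtain $\mu_t$ from Algorithm 1, and draw an action from $\nu_t(\cdot\mid s_0)$.
> 2. On $\mathsf f$, execute $\pi_t=\mu_t$ and let $Y_t(\mathsf f)$ be the total loss observed.
> 3. On $\mathsf e$, execute $\pi_t=\nu_t$ from $s_{\rm init}$, visiting $x_h=(s_h,a_h)$ for $h=1,\dots,H$. Set
> $$Y_t(\mathsf e)=\varepsilon,\qquad Y_t(x_h)=\ell_t(x_h)\prod_{k=1}^{h-1}\beta_t(x_k,s_{k+1}).$$
> 4. Set all other entries of $Y_t$ to zero. Let $\widehat q_t=q^{\nu_t,\widetilde P_t}$ in the augmented MDP, and let $\widehat c_t=Y_t/\widehat q_t$, with $\widehat c_t=0$ where $\widehat q_t=0$.
> 5. Set $\nu_{t+1}=\mathrm{Update}(\nu_t,\widetilde P_t,-\lambda\widehat c_t)$.

**Theorem 2.** *Let $M=H^4S^2AL^2$. For every comparator $\pi^{\rm C}$, Algorithm 2 satisfies*

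$$
\mathbb E\sum_{t=1}^T\langle q^{\pi_t}-q^{\mu_t},\ell_t\rangle\le\frac{21M}{\varepsilon}
\qquad\text{and}\qquad
\mathbb E[R(\pi^{\rm C})]\le\frac{19M}{\varepsilon}+3\varepsilon TL.
$$

Choosing $\eta$ and $\varepsilon$ gives the main result.

**Theorem 3.** *With hybrid feedback and unknown transitions, one algorithm satisfies, for all comparators $\pi^{\rm C}$ simultaneously,*

$$
\mathbb E[R(\pi^{\rm C})]\le57L^2\sqrt T\cdot\min\Big\{H^2S^{3/2}A,\ \ \mathcal C+H^{3/2}\sqrt{S\,\mathcal C}\Big\}.
$$

Each entry of the minimum is at most its counterpart in (1), so Theorem 3 implies Theorem 6 of Cheng et al. (2026). It holds for every $T\ge1$, and the algorithm uses $O(HS^2A)$ elementary operations per episode.

## 5. Conclusion

The hybrid guarantee for unknown transitions follows from one policy update and one concentration bound, each used twice. Algorithm 1 also shows that policy optimization works with off-policy feedback, a direction raised by Cheng et al. (2026).

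We have not reproved their separate bounds for bandits and for known transitions, which have no term linear in $\mathcal C$. Nor do we claim that the powers of $H$ and $S$ in Theorem 3 are optimal.

## A. MDP (Off-Policy)

*Proof of Theorem 1.* We may assume $\mathcal C<\infty$. Let $r_t=1-\ell_t$. Both occupancies have mass $H$, so the regret in episode $t$ is $\langle q^{\rm C}-q^{\mu_t},r_t\rangle$. For the behavior stream, $\Lambda_t(x)=(t-1)q^{\rm B}(x)$. Fix $t\le\tau$, and write $g_t=\log(1+\eta\widehat r_t)$.

**The learner.** By Lemma 2, $\mathbb E_t\widehat r_t=r_t\Lambda_t/N_t^+\le r_t$ and $\widetilde P_t\le P$. Since $\mu_t$ and $\widetilde P_t$ are determined before episode $t$, Lemma 1(a) gives, for every $s$,

$$
\mathbb E_tU_t(s)\le\eta\,V^{\mu_t,\widetilde P_t}(s;\mathbb E_t\widehat r_t)\le\eta\,V^{\mu_t,P}(s;r_t)\le\eta H.\tag{2}
$$

In particular, $\mathbb E_tU_t(s_{\rm init})\le\eta\langle q^{\mu_t},r_t\rangle$.

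**The comparator.** Fix $x$ with $q^{\rm C}(x)>0$, and let $d_t(x)=\sqrt{2L/(t\,q^{\rm B}(x))}$. From $N_t^+\ge\max\{\Lambda_t,1\}\ge(\Lambda_t+1)/2$ we obtain

$$
\rho_t(x)\le d_t(x),\qquad \rho_t(x,s')\sqrt{P(s'\mid x)}\le d_t(x).
$$

Lemma 2 therefore gives

$$
\mathbb E_t\widehat r_t(x)\ge r_t(x)-4d_t(x),\qquad
\mathbb E_t\big[\widehat r_t(x)^2\big]\le q^{\rm B}(x)\Big(\frac{t-1}{N_t^+(x)}\Big)^2\le\frac1{q^{\rm B}(x)}.
$$

It also gives $P-\widetilde P_t\le8\rho_tP$, so

$$
\sum_{s'}(P-\widetilde P_t)(s'\mid x)\le8d_t(x)\sum_{s'}\sqrt{P(s'\mid x)}\le8\sqrt S\,d_t(x).
$$

Combine these three bounds with (2) and with $\log(1+y)\ge y-y^2/2$ for $y\ge0$:

$$
\mathbb E_t\big[g_t-(P-\widetilde P_t)U_t\big](x)\ \ge\ \eta\Big(r_t(x)-\frac{\eta}{2q^{\rm B}(x)}-12H\sqrt S\,d_t(x)\Big).\tag{3}
$$

**Summation.** Apply Lemma 1(b) with $n=\tau$ and $q=q^{\rm C}$. Its right-hand side is $H^2\log A$. Take expectations, insert (2) and (3) using Remark 1, and divide by $\eta$:

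$$
\mathbb E\sum_{t\le\tau}\langle q^{\rm C}-q^{\mu_t},r_t\rangle
\le\frac{H^2\log A}{\eta}+\frac{\eta\,\mathcal CT}{2}+12H\sqrt S\sum_{t=1}^T\langle q^{\rm C},d_t\rangle.
$$

By Cauchy–Schwarz, $\langle q^{\rm C},d_t\rangle\le\sqrt{2LH\mathcal C/t}$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the last term is at most $34H^{3/2}\sqrt{S\mathcal CTL}$. The episodes after $\tau$ add at most $H$. ∎

## B. MDP (Hybrid)

*Proof of Theorem 2.* Here the counts and $\tau$ refer to the exploring episodes. Define costs in the augmented MDP by

$$
c_t(\mathsf f)=\langle q^{\mu_t},\ell_t\rangle,\qquad c_t(\mathsf e)=\varepsilon,\qquad c_t(x)=\ell_t(x)\ \text{ for all other }x.
$$

They are determined before episode $t$.

**The estimator.** Fix $t\le\tau$. In $\mathbb E_tY_t(x)$, each transition on a path to $x$ contributes its probability times its factor $\beta_t$. Hence, by Lemma 2,

$$
\mathbb E_tY_t=q^{\nu_t,\beta_tP}\,c_t\le\widehat q_t\,c_t .
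$$

In particular, $Y_t$ vanishes almost surely where $\widehat q_t=0$. It follows that

$$
\mathbb E_t\widehat c_t\le c_t,\qquad
\langle\widehat q_t,\widehat c_t\rangle=\|Y_t\|_1,\qquad
\mathbb E_t\langle\widehat q_t,\widehat c_t^{\,2}\rangle=\mathbb E_t\langle Y_t,\widehat c_t\rangle\le3H^2SA.\tag{4}
$$

The last bound holds because $Y_t$ and $c_t$ are at most $H$ on the two new pairs, and at most $1$ on the at most $HSA$ others.

**The update.** By Lemma 1(a), $U_t\le0$, so $(P-\widetilde P_t)U_t\le0$ for $t\le\tau$. The same lemma, with $e^{-y}-1\le-y+y^2/2$ for $y\ge0$, gives

$$
U_t(s_0)\le-\lambda\|Y_t\|_1+\frac{\lambda^2}{2}\langle\widehat q_t,\widehat c_t^{\,2}\rangle.
$$

Let $q$ be the true occupancy of any fixed policy in the augmented MDP. Apply Lemma 1(b) with $n=\tau$, take expectations using (4), and divide by $\lambda=H^2/(\varepsilon T)$. Since $D\le2H$,

$$
\mathbb E\sum_{t\le\tau}\big(\|Y_t\|_1-\langle q,c_t\rangle\big)
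\le\frac{2\varepsilon T}{H}\big\langle q,\log(1/\nu_1)\big\rangle+\frac{3H^4SA}{2\varepsilon}.\tag{5}
$$

**The toll.** Let $G_t$ be the total loss that the learner incurs in episode $t$, so that $\mathbb EG_t=\mathbb E\langle q^{\pi_t},\ell_t\rangle$. If the learner follows, then $G_t=\|Y_t\|_1$.

Suppose instead that it explores, and traverses the triples $z_1,\dots,z_{H-1}$. Each of its $H$ losses is multiplied by a factor of at least $1-\sum_k8\rho_t(z_k)$. Therefore

$$
G_t-\|Y_t\|_1
\le\sum_{k=1}^{H-1}\Big(8H\rho_t(z_k)-\frac\varepsilon H\Big)
\le\frac{16H^3}{\varepsilon}\sum_{k=1}^{H-1}\rho_t(z_k)^2
\le\frac{16H^3L}{\varepsilon}\sum_{k=1}^{H-1}\frac1{N_t(z_k)+1},
$$

where the middle step is the AM–GM inequality. A triple's count rises by one at each traversal. Over all episodes, each of the at most $HS^2A$ triples thus contributes at most $1+\log T\le L$ to the last sum. Consequently, on every sample path,

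$$
\sum_{t\le\tau}\big(G_t-\|Y_t\|_1\big)\le16M/\varepsilon.\tag{6}
$$

**Two comparators.** Add (5), (6) and the contribution of the episodes after $\tau$, which is at most $H\le M/\varepsilon$:

$$
\mathbb E\sum_{t=1}^T\big(G_t-\langle q,c_t\rangle\big)\le\frac{2\varepsilon T}{H}\big\langle q,\log(1/\nu_1)\big\rangle+\frac{19M}{\varepsilon}.
$$

- Let $q$ take $\mathsf f$. Then $\langle q,c_t\rangle=\langle q^{\mu_t},\ell_t\rangle$ and $\langle q,\log(1/\nu_1)\rangle=\log(1+1/T)\le1/T$. The first term on the right is at most $2\le2M/\varepsilon$, which proves the first claim.
- Let $q$ take $\mathsf e$ and then play $\pi^{\rm C}$. Then $\langle q,c_t\rangle=\varepsilon+\langle q^{\rm C},\ell_t\rangle$ and $\langle q,\log(1/\nu_1)\rangle=\log(T+1)+H\log A\le HL$. The regret is at most $\varepsilon T+2\varepsilon TL+19M/\varepsilon$, which proves the second claim. ∎

*Proof of Theorem 3.* Set $\eta=1/\sqrt T$ and $\varepsilon=H^2S^{3/2}A/\sqrt T$. Since $\mathcal C\ge H$, Theorem 1 bounds the expected regret of the policies $\mu_t$ by

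$$
\mathcal C\sqrt T+36L^2H^{3/2}\sqrt{S\mathcal CT}.\tag{7}
$$

If $\varepsilon>H$, always execute $\mu_t$. Then (7) gives the coverage-dependent bound, and the trivial bound $HT<\varepsilon T$ gives the worst-case one.

Otherwise run Algorithm 2, for which

$$
M/\varepsilon=L^2H^2\sqrt{ST}\le L^2H^{3/2}\sqrt{S\mathcal CT}.
$$

Adding the first claim of Theorem 2 to (7) gives the coverage-dependent bound. The second claim gives $\mathbb E[R(\pi^{\rm C})]\le22L^2H^2S^{3/2}A\sqrt T$. ∎

## C. Supporting Lemmas

*Proof of Lemma 1.* (a) The sign claim follows by induction from the last layer.

For the upper bound, note that $(KU)(x)$ is the mean of $U$ at the next state, with $U=0$ once the episode ends. By Jensen's inequality,

$$
e^{U(s)/D}\le\mathbb E\big[e^{g(s,a)/D}\,e^{U(s')/D}\big],\qquad a\sim\pi(\cdot\mid s),\quad s'\sim K(\cdot\mid s,a).
$$

Let $\gamma_1,\dots,\gamma_D$ be the payoffs along a trajectory of $(\pi,K)$ from $s$, padded with zeros. Iterating the last inequality and using convexity once more,

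$$
1+\frac{U(s)}D\le e^{U(s)/D}\le\mathbb E\,e^{(\gamma_1+\dots+\gamma_D)/D}\le\frac1D\sum_{i=1}^D\mathbb E\,e^{\gamma_i}=1+\frac{V^{\pi,K}(s;e^g-1)}D.
$$

(b) Every visited state other than $s_0$ is entered from a visited pair, so

$$
\sum_{s,a}q(s,a)U_t(s)=U_t(s_0)+\langle q,PU_t\rangle.
$$

By the definition of the update, it follows that

$$
D\big\langle q,\log(\nu_{t+1}/\nu_t)\big\rangle=\langle q,\ g_t+K_tU_t\rangle-U_t(s_0)-\langle q,PU_t\rangle.
$$

Sum over $t\le n$ and use $\nu_{n+1}\le1$. ∎

*Proof of Lemma 2.* The probability bound is a Chernoff bound in the square-root form of Okamoto (1959). Fix $z$ and $t$, and write $N=N_t(z)$ and $\Lambda=\Lambda_t(z)$. For $\theta\ge0$, with $0^0=1$, an indicator $I$ of mean $p$ satisfies $\mathbb E\theta^I=1+(\theta-1)p\le e^{(\theta-1)p}$. Conditioning on one episode at a time gives

$$
\mathbb E\big[\theta^Ne^{(1-\theta)\Lambda}\big]\le1.
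$$

Fix $m\in\{0,\dots,T-1\}$ and $y>0$ with $|\sqrt y-\sqrt m|=\sqrt L$, and take $\theta=\sqrt{m/y}$. Consider the event that $N=m$ and $y$ lies between $m$ and $\Lambda$. On this event,

$$
(1-\theta)\Lambda\ge(1-\theta)y=y-\sqrt{my}
\qquad\text{and}\qquad
\theta^N\ge e^{m-\sqrt{my}}.
$$

The second inequality is trivial for $m=0$, and otherwise follows from $\log\theta\ge1-1/\theta$. Thus $\theta^Ne^{(1-\theta)\Lambda}\ge e^{(\sqrt m-\sqrt y)^2}=e^L$ on the event, and by Markov's inequality its probability is at most $e^{-L}$.

If $\tau<T$, one of these events occurs. There are at most $2HS^2A\cdot T\cdot T\cdot2$ choices of $(z,t,m,y)$, so $\Pr[\tau<T]\le1/T$.

Now let $t\le\tau$, and drop the index $t$. By definition, $\sqrt{N^-/N^+}\ge1-2\rho$. Since $u^2\ge2u-1$ for all $u$,

$$
1-4\rho\le N^-/N^+\le\Lambda/N^+\le1.
$$

This is the first claim. For the second,

$$
\widetilde P(s'\mid x)\le\frac{\Lambda(x,s')}{N^+(x)}=P(s'\mid x)\frac{\Lambda(x)}{N^+(x)}\le P(s'\mid x).
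$$

The lower bound is trivial if $\beta(x,s')=0$. Otherwise $\rho(x)\le\rho(x,s')<1/8$, and $N^-(x,s')\ge(1-4\rho(x,s'))\Lambda(x,s')$. Hence

$$
\widetilde P(s'\mid x)\ge\big(1-4\rho(x,s')\big)\big(1-4\rho(x)\big)P(s'\mid x)\ge\beta(x,s')P(s'\mid x).\qquad\blacksquare
$$
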